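# A Sharp Gradient-Error Threshold for Three-Term Liu–Storey Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahpeymaii and Rostami gave a global convergence theorem for two three-term Liu–Storey methods with a nonmonotone Armijo line search and exact gradients. We extend it, without restarts, to gradient estimates with a persistent relative error $\delta$. The objective may be nonconvex. It is bounded below, is evaluated exactly, and has a Lipschitz gradient on the initial level set. The weight of the third term obeys the original sign rule. If this weight lies in $[0,1]$, as in the three-term Polak–Ribière–Polyak (PRP) method, every $\delta<1/\sqrt5$ is tolerated: with a small enough Armijo constant, scaled trial steps, and a null step when the search fails, the squared norms of the true gradients are summable. The constant is sharp. For $\delta>1/\sqrt5$, the three-term PRP method can fail on $\|x\|^2/2$ whatever step-sizes are used. For weights in $[-\kappa,1+\kappa]$, the worst-case tolerance has exact order $\kappa^{-1/2}$ as $\kappa\to\infty$.

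**Keywords.** Unconstrained optimization, Conjugate gradient methods, Inexact gradients, Nonmonotone line search, Global convergence.

**MSC.** 65K05; 90C26; 90C30.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is continuously differentiable and possibly nonconvex. A conjugate gradient (CG) method generates $x_{k+1}:=x_k+\alpha_kd_k$. Write $f_k:=f(x_k)$, $G_k:=\nabla f(x_k)$ and $s_k:=x_{k+1}-x_k$. In this paper the method sees only an estimate $g_k$ with

$$\|g_k-G_k\|\le\delta\|G_k\|,\qquad 0\le\delta<1. \tag{1}$$

The errors need not be random, unbiased or continuous in $x$. Put $y_k:=g_{k+1}-g_k$.

Building on the Liu–Storey (LS) method [8], Rahpeymaii and Rostami [11] introduced the directions

$$d_0:=-g_0,\qquad d_k:=-g_k+\beta_k^{LS}d_{k-1}+t_k\theta_ky_{k-1}, \tag{2}$$

where

$$\beta_k^{LS}:=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \theta_k:=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.$$

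Their method `N3TCG` takes $t_k=1$, and `MN3TCG` obtains $t_k$ from an eigenvalue analysis. Both use the nonmonotone condition of [1],

$$f(x_k+\alpha_kd_k)\le R_k+\rho\alpha_kg_k^Td_k, \tag{3}$$

in which $\rho\in(0,1)$, $\eta_k\in[0,1]$ and

$$R_k:=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}:=\max_{0\le j\le\min\{k,N\}}f_{k-j}.$$

Theorem 1 of [11] states that $\liminf\|G_k\|=0$ when $\delta=0$, the level set is bounded and the gradient is Lipschitz continuous.

The directions of `N3TCG` coincide with the three-term PRP directions of Zhang, Zhou and Li [12]. Li and Zhou [7] strengthened the convergence theory of that method under an Armijo search. Zhou [13] treated approximate gradients for a related hybrid method. Complexity bounds for CG methods with a restart test are given in [4], and for noisy problems in [2]. Relative errors are classical for gradient and trust-region methods [3, 9], and steepest descent tolerates every $\delta<1$. To our knowledge, the corresponding tolerance has not been determined for a nonlinear CG method without restarts.

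The proofs in [11, 12] rest on the fact that a short step makes $y_k$ small. Under (1) this fails, since $\|y_k\|$ can equal $2\delta\|G_k\|$ even when $s_k=0$. Moreover, $d_k$ can point uphill although $g_k^Td_k<0$. For $f$ bounded below with a Lipschitz gradient on the level set, and for the line search and sign rule of Section 2, we prove the following.

- If $t_k\in[0,1]$, $\delta<1/\sqrt5$, $\rho$ is small enough and the trial steps are scaled, then $\sum\|G_k\|^2<\infty$. Only $O(\epsilon^{-2})$ iterates have $\|G_k\|>\epsilon$, with a constant independent of $n$. The level set may be unbounded.
- If $\delta>1/\sqrt5$ and $n\ge2$, no step-size rule guarantees convergence of `N3TCG`. With the scaled line search, no rule for $t_k$ does either.
- If $t_k\in[-\kappa,1+\kappa]$, the worst-case tolerance has exact order $\kappa^{-1/2}$ for large $\kappa$.

Section 2 describes the algorithm. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

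## 2 Motivation and Properties

Fix $\kappa\ge0$. We allow any weights satisfying

$$(t_k-1)(g_k^Td_{k-1})(g_k^Ty_{k-1})\ge0,\qquad -\kappa\le t_k\le1+\kappa. \tag{4}$$

For `N3TCG`, (4) holds with $\kappa=0$. The `MN3TCG` rule [11, (24)] satisfies the sign condition and $t_k\le\tau_1$, where $\tau_1\ge1$ is a parameter. The proof in [11] also uses a lower bound on $t_k$, which that rule does not supply. We therefore cover `MN3TCG` when its weights are bounded below. This can be enforced by using $\max\{t_k,-\kappa\}$ with $\kappa\ge\tau_1-1$.

Put $p_k:=-g_k^Td_k$. The trial steps for (3) are not specified in [11]. Following Grippo and Lucidi [6], we measure them in units of $p_k/\|d_k\|^2$. Because $d_k$ may point uphill, the search must be allowed to give up.

**Algorithm 1.** Three-term LS method with inexact gradients

**Input:** $x_0$; $\rho,\sigma\in(0,1)$; $N\ge0$; $\kappa\ge0$; $\gamma_{\min}>0$; numbers $\varepsilon_k\ge0$ with $\varepsilon_k\to0$.

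For $k=0,1,\dots$:

1. Obtain an estimate $g_k$. Stop if $g_k=0$.
2. Compute $d_k$ by (2), with $t_k$ satisfying (4).
3. Choose $\gamma_k\ge\gamma_{\min}$. Try $\alpha=\omega p_k/\|d_k\|^2$ for $\omega=\gamma_k,\sigma\gamma_k,\sigma^2\gamma_k,\dots$, and let $\alpha_k$ be the first trial satisfying (3). If a trial with $\omega\le\varepsilon_k$ is rejected, or if all trials are rejected, end the search with $\alpha_k:=0$.
4. Set $x_{k+1}:=x_k+\alpha_kd_k$.

The search is finite when $\varepsilon_k>0$. A null step does not restart the method: the next estimate may differ from the previous one, and (2) is applied as usual. For $\delta=0$ and $\varepsilon_k=0$, null steps never occur and we recover the methods of [11] with backtracking. A unit first trial is allowed, because Lemma 1 below implies $\|d_k\|^2/p_k\ge1$.

Define

$$m:=\frac{2\delta}{\sqrt{1-\delta^2}},\quad \lambda_\rho:=1-\rho(1+\delta),\quad Q_\rho:=\Big(1-\delta^2+\frac{\delta^2}{\lambda_\rho^2}\Big)^{1/2},\quad S_\rho:=\frac{m}{2\lambda_\rho}.$$

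Our condition on the parameters is

$$\lambda_\rho>0,\qquad mQ_\rho\big(1+\kappa(m+S_\rho)\big)<1. \tag{5}$$

It has the following properties.

- For $\delta=0$, it holds for every $\rho\in(0,1)$ and every $\kappa$.
- It holds for all small $\rho$ exactly when $m(1+\frac32\kappa m)<1$. For $\kappa=0$, this means $\delta<1/\sqrt5$.
- For general $\kappa$, the last inequality holds if $\delta\le1/(4\sqrt{1+\kappa})$, because then $m<0.52$ and $\frac32\kappa m^2\le0.4$.

**Example 1.** With the value $\rho=0.01$ used in [11], condition (5) admits $\delta=0.446$ for `N3TCG`; compare $1/\sqrt5=0.4472\ldots$. For $\kappa=4$, which corresponds to their $\tau_1=5$, it admits $\delta=0.16$. Rounding each nonzero gradient component to the nearest signed power of two gives $\delta=1/3$. This is admissible for `N3TCG` with any $\rho\le1/2$.

## 3 Convergence Analysis

Throughout this section, (1), (4) and (5) hold, together with the following assumptions. Note that (5) implies $m<1$, so $\delta<1/2$.

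**Assumption 3.1** $f_*:=\inf f>-\infty$.

**Assumption 3.2** There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L:=\{x: f(x)\le f(x_0)\}$.

Since $f_k\le R_k\le f_{l(k)}$, every step, null or not, satisfies

$$f_{k+1}\le f_{l(k)}-\rho\alpha_kp_k. \tag{6}$$

Lemma 1 gives $p_k>0$. Hence $f_{l(k)}$ is nonincreasing and all iterates lie in $\mathcal L$. By (1), the algorithm stops only at a stationary point. Unless stated otherwise, we assume that it does not stop.

We use the notation

$$\varphi_k:=\angle(d_k,-g_k),\quad \psi_k:=\angle(g_k,G_k),\quad \chi_k:=\angle(g_k,g_{k+1}),$$

$$r_k:=\frac1{\cos\varphi_k}=\frac{\|g_k\|\|d_k\|}{p_k},\qquad \omega_k:=\frac{\alpha_k\|d_k\|^2}{p_k}.$$

Thus

$$\|s_k\|=\frac{\omega_k\|g_k\|}{r_k},\qquad \alpha_kp_k=\frac{\|s_k\|\|g_k\|}{r_k}=\frac{\omega_k\|g_k\|^2}{r_k^2}. \tag{7}$$

The first assertion of the next lemma is [11, Lemma 1].

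**Lemma 1.** For all $k$, we have $p_k\ge\|g_k\|^2$ and

$$\tan\varphi_{k+1}\le r_k\frac{\|y_k\|}{\|g_k\|}\big(1+\kappa(\cos\varphi_k+\sin\chi_k)\big). \tag{8}$$

*Proof.* We have $p_0=\|g_0\|^2$. Suppose that $p_k>0$. Then $d_{k+1}=-g_{k+1}+V(t_{k+1})$, where

$$V(t):=\frac{(g_{k+1}^Ty_k)d_k-t(g_{k+1}^Td_k)y_k}{p_k}.$$

By (4), $g_{k+1}^TV(t_{k+1})\le0$. Therefore $p_{k+1}\ge\|g_{k+1}\|^2$ and $\tan\varphi_{k+1}\le\|V(t_{k+1})\|/\|g_{k+1}\|$.

The matrix $d_ky_k^T$ has spectral norm $\|d_k\|\|y_k\|$. The skew matrix $d_ky_k^T-y_kd_k^T$ has spectral norm $(\|d_k\|^2\|y_k\|^2-(d_k^Ty_k)^2)^{1/2}$. Thus $p_k\|V(t)\|\le\|g_{k+1}\|\|d_k\|\|y_k\|$ for $t=0$ and $t=1$, and by convexity for all $t\in[0,1]$. Since $t_{k+1}$ is within $\kappa$ of $[0,1]$,

$$p_k\|V(t_{k+1})\|\le\|y_k\|\big(\|g_{k+1}\|\|d_k\|+\kappa|g_{k+1}^Td_k|\big).$$

Splitting $g_{k+1}$ into parts parallel and orthogonal to $g_k$ gives

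$$|g_{k+1}^Td_k|\le\|g_{k+1}\|\|d_k\|(\cos\varphi_k+\sin\chi_k),$$

and (8) follows. □

The constant $1/\sqrt5$ comes from part (b) of the following lemma.

**Lemma 2.** Let $G,G'\ne0$, $\|g-G\|\le\delta\|G\|$ and $\|g'-G'\|\le\delta\|G'\|$. Put $v:=g^TG/\|G\|^2$, $v':=g'^TG'/\|G'\|^2$ and $\psi:=\angle(g,G)$.

(a) We have $|v-1|\le\delta$, $\sin\psi\le\delta$ and $\|g\|\le(1+\delta)\|G\|\cos\psi$.

(b) If $G'=G$, then $\|g'-g\|\le m\|G\|\sqrt{vv'}$ and $\sin\angle(g,g')\le m$.

(c) For each $\bar m>m$ there is $\nu\in(0,1/2]$, depending only on $\delta$ and $\bar m$, such that both inequalities in (b) hold with $\bar m$ in place of $m$ whenever $\|G'-G\|\le\nu\|G\|$.

*Proof.* By scaling, assume $\|G\|=1$. Write $g=vG+w$ with $w\perp G$, so that $(v-1)^2+\|w\|^2\le\delta^2$.

(a) The first claim is immediate. The second holds because $\sin\psi$ is the distance from $G$ to the line spanned by $g$. For the third, use $v=\|g\|\cos\psi$ and

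$$\|g\|^2\le2v-(1-\delta^2)\le(1+\delta)v,$$

where the last inequality follows from $v\le1+\delta$.

(b) Choose $A\in[0,\pi/2]$ with

$$v=1-\delta\cos2A=(1-\delta)\cos^2A+(1+\delta)\sin^2A.$$

Then $\|w\|\le\delta\sin2A$. Define $A'$ from $g'$ in the same way. We obtain

$$\|g'-g\|^2\le\delta^2\big[(\cos2A-\cos2A')^2+(\sin2A+\sin2A')^2\big]=4\delta^2\sin^2(A+A').$$

The Cauchy–Schwarz inequality gives

$$vv'\ge(1-\delta^2)(\cos A\sin A'+\sin A\cos A')^2=(1-\delta^2)\sin^2(A+A').$$

This proves the first claim. With $\chi:=\angle(g,g')$, the second follows from

$$\|g'-g\|^2\ge2\|g\|\|g'\|(1-\cos\chi)\ge vv'\sin^2\chi.$$

(c) Four vectors can be embedded isometrically in $\mathbb R^4$. There, the admissible quadruples with $\|G\|=1$ and $\|G'-G\|\le1/2$ form a compact set. The functions $\|g'-g\|/\sqrt{vv'}$ and $\sin\angle(g,g')$ are continuous on it. If no $\nu$ existed, a limit of violating quadruples would contradict (b). □

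Using (5), fix $\bar m>m$, $\bar Q>Q_\rho\ge1$ and $\bar S>S_\rho\ge0$ such that

$$\mu:=\bar m\bar Q\big(1+\kappa(\bar m+\bar S)\big)<1.$$

Take $\nu$ from Lemma 2(c). Call an index $k$ *flat* if

$$\|G_{k+1}-G_k\|\le\nu\|G_k\| \tag{9}$$

and

$$\cos\varphi_k\le\bar S,\qquad \cos\psi_k\le\bar Q\sin\varphi_k. \tag{10}$$

**Lemma 3.** If $i,i+1,\dots,j$ are all flat, then $r_j\le2\mu^{j-i}r_i$.

*Proof.* Put

$$v_k:=\frac{g_k^TG_k}{\|G_k\|^2}=\frac{\|g_k\|\cos\psi_k}{\|G_k\|},\qquad X_k:=\frac{r_k\cos\psi_k}{\sqrt{v_k}}.$$

Let $i\le k<j$. By (9) and Lemma 2(c),

$$\sin\chi_k\le\bar m,\qquad \frac{\|y_k\|}{\|g_k\|}\le\bar m\cos\psi_k\sqrt{\frac{v_{k+1}}{v_k}}.$$

Apply (10) at $k+1$, then (8), then (10) at $k$. This gives

$$X_{k+1}\le\frac{\bar Q\tan\varphi_{k+1}}{\sqrt{v_{k+1}}}\le\bar Q\bar m\big(1+\kappa(\bar S+\bar m)\big)X_k=\mu X_k.$$

By Lemma 2(a), $\sqrt{1-\delta}\le X_k/r_k\le1/\sqrt{1-\delta}$. Since $\delta<1/2$, the claim follows. □

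We next show that a nearly orthogonal direction satisfies (10), and that a very short or null step makes the index flat.

**Lemma 4.** There are constants $M_0>1$ and $a\in(0,\gamma_{\min}]$ such that:

(a) if $r_k\ge M_0$, then (10) holds;

(b) if $\omega_k<a$, then (9) holds, and if also $\varepsilon_k\le a$, then $k$ is flat.

*Proof.* Part (a) follows from $\cos\varphi_k=1/r_k$, $\bar S>0$ and $\bar Q>1$.

For (b), choose $a\le\gamma_{\min}$ so small that $2La\le\nu$ and that $\rho':=\rho+La/\sigma$ satisfies $\lambda_{\rho'}>0$, $Q_{\rho'}\le\bar Q$ and $S_{\rho'}\le\bar S$. If $\omega_k<a$, then (7) gives $L\|s_k\|\le2La\|G_k\|$, which proves (9).

Suppose also that $\varepsilon_k\le a$. Then some trial $\alpha=\omega p_k/\|d_k\|^2$ with $\omega\le a/\sigma$ was rejected. Indeed, if $\alpha_k>0$ we may take $\alpha_k/\sigma$, and if $\alpha_k=0$ this follows from Step 3. We claim that

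$$G_k^Td_k\ge-\rho'p_k. \tag{11}$$

Let $q(u):=f(x_k+ud_k)-f_k+\rho up_k$. Then $q(0)=0$, and $q(\alpha)>0$ because $R_k\ge f_k$. If $q'(0)\ge0$, then (11) holds. Otherwise $q$ has a first positive zero $u_*<\alpha$, and $x_k+ud_k\in\mathcal L$ for $0\le u\le u_*$. By Rolle's theorem, $q'$ vanishes somewhere in $(0,u_*)$. Assumption 3.2 then gives $q'(0)\ge-L\alpha\|d_k\|^2\ge-(La/\sigma)p_k$, which is (11).

Decomposing $G_k$ and $d_k$ along $g_k$, we have

$$G_k^Td_k\le\|G_k\|\|d_k\|(\sin\varphi_k\sin\psi_k-\cos\varphi_k\cos\psi_k).$$

Lemma 2(a) gives $p_k\le(1+\delta)\|G_k\|\|d_k\|\cos\varphi_k\cos\psi_k$. Hence (11) implies

$$\sin\varphi_k\sin\psi_k\ge\lambda_{\rho'}\cos\varphi_k\cos\psi_k>0.$$

Thus $\cot\varphi_k\le\tan\psi_k/\lambda_{\rho'}$. Since $\sin\psi_k\le\delta$, we conclude that $\cos\varphi_k\le\cot\varphi_k\le S_{\rho'}$ and

$$\frac{\cos^2\psi_k}{\sin^2\varphi_k}=\cos^2\psi_k(1+\cot^2\varphi_k)\le\cos^2\psi_k+\frac{\sin^2\psi_k}{\lambda_{\rho'}^2}\le Q_{\rho'}^2.$$

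This proves (10). □

**Theorem 1.** Let Assumptions 3.1 and 3.2 hold. Run Algorithm 1 with estimates satisfying (1), weights satisfying (4) and parameters satisfying (5).

(i) If $s_k\to0$, then $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$.

(ii) If $\gamma_k\le\gamma_{\max}<\infty$ for all $k$, then, with no assumption on $s_k$,

$$\sum_{j\ge k}\|\nabla f(x_j)\|^2\le C\,(f_{l(k)}-f_*)\qquad\text{for all }k\ge0. \tag{12}$$

The constant $C$ depends only on $\delta$, $L$, $\rho$, $\sigma$, $N$, $\kappa$, $\gamma_{\min}$, $\gamma_{\max}$ and $(\varepsilon_k)$. In particular, $\nabla f(x_k)\to0$, and at most $C(f_0-f_*)\epsilon^{-2}$ iterates have $\|\nabla f(x_k)\|\ge\epsilon$.

*Proof.* (i) Suppose that $\inf\|G_k\|>0$. Then (9) holds for all large $k$. Such an index is flat if $r_k\ge M_0$, by Lemma 4(a). If $r_k<M_0$, then $\omega_k\le M_0\|s_k\|/\|g_k\|<a$ for large $k$, and Lemma 4(b) applies. So all large indices are flat. Lemma 3 gives $r_k\to0$, which contradicts $r_k\ge1$.

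(ii) We proceed in three steps.

*Step 1: $r_k$ is bounded.* Put $c_1:=2L\gamma_{\max}$. By (7),

$$\|G_{k+1}-G_k\|\le L\|s_k\|\le c_1\|G_k\|/r_k. \tag{13}$$

Hence every $k$ with $r_k\ge M_1:=\max\{M_0,c_1/\nu\}$ is flat. Also, (1) and (13) give $\|y_k\|\le(4+3c_1)\|g_k\|$. If $r_k<M_1$, then (8) yields

$$r_{k+1}\le1+\tan\varphi_{k+1}\le M_2:=1+(1+2\kappa)(4+3c_1)M_1.$$

Since $r_0=1<M_1$, each maximal run of indices with $r_k\ge M_1$ begins with a value at most $M_2$. Lemma 3 now gives $r_k\le M:=2M_2$ for all $k$.

*Step 2: the numbers $D_k:=\rho\alpha_kp_k$ are summable.* We first claim that

$$f_{k+1}-f_k\le(\|G_k\|+L\|s_k\|)\|s_k\|\le c_2D_k,\qquad c_2:=\frac{2M(1+c_1)}{\rho}. \tag{14}$$

The first inequality is trivial if $f_{k+1}\le f_k$. Otherwise, follow the segment from $x_k$ to $x_{k+1}$ until $f$ first equals $f_{k+1}$. That part lies in $\mathcal L$, and the mean value theorem applies there. The second inequality follows from (7), (13) and $\|G_k\|\le2\|g_k\|$.

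We now use a quantitative form of the backward induction of [5]. Fix $k$ and put $\Delta_j:=f_{l(k)}-f_j\ge0$ for $j\ge k$. By (6), $\Delta_{j+1}\ge D_j$. Then (14) gives $\Delta_j\le(1+c_2)\Delta_{j+1}$. Consequently,

$$D_k\le\Delta_{k+1}\le(1+c_2)^N\min_{k+1\le j\le k+N+1}\Delta_j=(1+c_2)^N(f_{l(k)}-f_{l(k+N+1)}).$$

Summation gives

$$\sum_{j\ge k}D_j\le(N+1)(1+c_2)^N(f_{l(k)}-f_*). \tag{15}$$

*Step 3: substantial steps occur with bounded gaps.* Choose $k_0$ with $\varepsilon_j\le a$ for $j\ge k_0$, and an integer $P$ with $2\mu^PM<1$. By Lemma 3, no $P+1$ consecutive indices are all flat.

For $j\ge k_0$, let $j'$ be the first index $j'\ge j$ with $\omega_{j'}\ge a$. Lemma 4(b) shows that $j'\le j+P$ and that (9) holds at $j,\dots,j'-1$. Since $\nu\le1/2$, we have $\|G_j\|\le2^P\|G_{j'}\|$. By (7),

$$D_{j'}\ge\frac{\rho a}{4M^2}\|G_{j'}\|^2.$$

Each $j'$ serves at most $P+1$ indices $j$. Therefore

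$$\sum_{j\ge\max\{k,k_0\}}\|G_j\|^2\le\frac{(P+1)4^{P+1}M^2}{\rho a}\sum_{j\ge k}D_j. \tag{16}$$

At most $k_0$ indices $j\ge k$ remain. For these, $f$ decreases along the segment from $x_j$ to $x_j-G_j/L$, which thus stays in $\mathcal L$. The descent lemma gives $\|G_j\|^2\le2L(f_j-f_*)\le2L(f_{l(k)}-f_*)$. Together with (15) and (16), this proves (12).

If the algorithm stops at $x_K$, continue the sequence by null steps. Since (9) fails at $K-1$, we have $\omega_{K-1}\ge a$, and the same proof applies. □

**Remark 1.** The proof in [11] bounds $d_k$ by the argument of [12, Lemma 3.1], which uses $s_k\to0$. Thus part (i) with $\delta=0$ recovers [11, Theorem 1] under the two properties used implicitly there, namely $s_k\to0$ and bounded $t_k$. It does so without a bounded level set.

**Corollary 1.** Let $f$ and the parameters be as in Theorem 1(ii).

(a) If (1) holds and $\|\nabla f\|^2\ge c(f-f_*)$ on $\mathcal L$ for some $c>0$, then $G_k\to0$ R-linearly.

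(b) Let $\delta>0$, and replace (1) by the absolute bound $\|g_k-G_k\|\le\epsilon$, where $\epsilon>0$. Then $\|G_k\|<\epsilon/\delta$ for some $k\le C\delta^2(f_0-f_*)\epsilon^{-2}$.

*Proof.* (a) Let $T_k$ be the left side of (12). For $k\ge N$,

$$T_{k+1}\le T_k\le(C/c)(T_{k-N}-T_{k+1}),$$

so $T_{k+1}\le\frac{C}{C+c}T_{k-N}$.

(b) Condition (1) holds as long as $\|G_k\|\ge\epsilon/\delta$. From the first index at which this fails, if there is one, continue the run with exact gradients. Apply (12) to the resulting run. □

For $\kappa=0$ and small $\rho$, the factor $1/\delta$ in (b) can be taken arbitrarily close to $\sqrt5$.

## 4 Sharpness of the Error Bounds

We now show that the restrictions on $\delta$ come from the directions themselves. Part (ii) below uses the growth of $d_k$ under $g_{k+1}\perp d_k$, a mechanism that goes back to Powell [10].

**Theorem 2.**

(i) Let $1/\sqrt5<\delta<1$, $n\ge2$, $f(x)=\|x\|^2/2$, $x_0\ne0$ and $t_k\equiv1$. There is a rule for choosing estimates satisfying (1) such that $\inf_k\|G_k\|>0$ for every choice of real step-sizes.

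(ii) Let $1/\sqrt5<\delta<1$ and $n\ge2$, and fix the parameters of Algorithm 1 with $\gamma_k\equiv\gamma$. There are a smooth $f$ with bounded level sets and Lipschitz gradient, a starting point, and estimates satisfying (1), such that $\|G_k\|\ge1$ for all $k$, whatever the weights $t_k$.

(iii) Let $0<\delta<1$, $n\ge2$, $\kappa\ge1+16/\delta^2$ and $\gamma_k\equiv\gamma$. There is a run of Algorithm 1 satisfying Assumptions 3.1 and 3.2, (1) and (4), with $\|G_k\|=1$ for all $k$.

*Proof.* It suffices to work in a plane. In (i) we take a plane through $0$ and $x_0$. In (ii) and (iii) we add half the squared norm of the other coordinates to $f$. Write $u\wedge w:=\det(u,w)$ and $e:=(0,1)$.

(i) Let $J$ be the counterclockwise rotation by a right angle. Take

$$g_0:=x_0+\delta Jx_0,\qquad g_k:=b_kx_k,\qquad b_k:=1+(-1)^k\delta\quad(k\ge1).$$

Here $p_k=\|g_k\|^2$, so $z_k:=(g_k\wedge d_k)/\|g_k\|^2$ satisfies $|z_k|=\tan\varphi_k$. The planar identity

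$$(g^Ty)(g\wedge d)-(g^Td)(g\wedge y)=\|g\|^2(y\wedge d)$$

and (2) give $z_{k+1}=(y_k\wedge d_k)/\|g_k\|^2$. For every step-size, $x_{k+1}\wedge d_k=x_k\wedge d_k$. Therefore

$$z_1=-\frac{b_1\delta}{1+\delta^2}\ne0,\qquad z_{k+1}=\Big(\frac{b_{k+1}}{b_k}-1\Big)z_k\quad(k\ge1).$$

It follows that $|z_{k+2}|=m^2|z_k|$ for $k\ge1$. Since $m>1$, we have $\sum_{k\ge1}z_k^{-2}<\infty$.

Finally, $\|x_{k+1}\|$ is at least the distance from the origin to the line $x_k+\mathbb Rd_k$. Hence

$$\|x_1\|\ge\frac{\delta\|x_0\|}{\sqrt{1+\delta^2}},\qquad \|x_{k+1}\|\ge\frac{\|x_k\|}{\sqrt{1+z_k^{-2}}}\quad(k\ge1).$$

By induction no iterate is zero, so the construction is well defined. The infinite product of these factors is positive, which proves (i).

(ii) Fix $\delta'\in(1/\sqrt5,\delta)$, and let $H$ be large. Put $g_0:=(-1,0)$ and $g_1:=He$. Then $d_0=(1,0)$ and $d_1=(H^2,-H)$. For $k\ge1$, choose $g_{k+1}$ so that

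$$g_{k+1}^Td_k=0,\qquad g_{k+1}^Tg_k>0,\qquad \|g_{k+1}\|=1+(-1)^{k+1}\delta'.$$

This is possible as long as $z_k:=\tan\varphi_k>0$. Every $\theta_k$ vanishes, so the directions do not depend on $t_k$, and $p_k=\|g_k\|^2$.

We have $\chi_k=\pi/2-\varphi_k\le1/z_k$. Put $q_k:=\|g_{k+1}\|/\|g_k\|$. From (2) and $0\le r_k-z_k\le1$,

$$z_{k+1}=r_k|q_k-\cos\chi_k|=|q_kr_k-z_k|\ge|q_k-1|z_k-q_k.$$

Thus $z_1=H$, $z_2\ge H-3$, and $z_3$ is at least a fixed positive multiple of $H$ for large $H$. For $k\ge2$,

$$z_{k+2}\ge Bz_k-c_3,\qquad B:=\frac{4\delta'^2}{1-\delta'^2}>1,$$

where $c_3$ depends only on $\delta'$. Hence $z_k-c_3/(B-1)$ grows by a factor of at least $B$ every two steps. For large $H$, all $z_k$ with $k\ge1$ are positive and

$$\sum_{k\ge1}1/z_k=O(1/H). \tag{17}$$

In particular, $\angle(g_k,e)=O(1/H)$ uniformly in $k\ge1$. So $\|g_k-e\|\le\delta$ for all $k\ge2$ when $H$ is large.

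Start at $x_0=0$. If the first trial is accepted at $k=0$ and $k=1$, then

$$x_1=(\gamma,0),\qquad x_2=x_1+\frac{\gamma(H^2,-H)}{H^2+1}.$$

Whatever the later searches return, (7) gives $\|s_k\|\le2\gamma/z_k$ for $k\ge2$. By (17), for large $H$ all $x_k$ with $k\ge2$ lie in the closed disc $U$ of radius $\gamma/2$ about $(2\gamma,0)$.

The sets $\{x_0\}$, $\{x_1\}$ and $U$ are disjoint. A partition of unity gives a smooth $f$, equal to $\|x\|^2/2$ outside a large disc, such that

$$f(x_0)=4\gamma,\quad f(x_1)=2\gamma,\quad \nabla f(x_0)=g_0,\quad \nabla f(x_1)=g_1,$$

and $f(x)=e^Tx$ near $U$. At $k=0$ and $k=1$, the first trial has $\rho\alpha p_k<\gamma$ and lowers $f$ by at least $2\gamma$, so it is accepted. Thus (1) holds throughout, and $G_k=e$ for $k\ge2$.

(iii) Put $\Delta:=\delta^2/8$. Let $g_k:=(\delta,1)$ for even $k$ and $g_k:=(\delta/2,1+\Delta)$ for odd $k$. Then $\|g_k-e\|\le\delta$, and for $k\ge1$,

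$$g_k^Ty_{k-1}=\begin{cases}-\Delta(1-\Delta)<0,&k\text{ odd},\\ 3\Delta>0,&k\text{ even}.\end{cases}$$

We choose $t_k$ so that $e^Td_k=0$ for all $k\ge1$.

For $k=1$, we have $\theta_1\in[1/2,1]$ and $\beta_1^{LS}\in(-\Delta,0)$. The required weight is

$$t_1=\frac{1+\Delta+\beta_1^{LS}}{\theta_1\Delta}\in\Big(1,\,2+\frac{16}{\delta^2}\Big].$$

For $k\ge2$, the vector $d_{k-1}$ is horizontal. For even $k$ this gives $\theta_k=2$ and $t_k=-4/\delta^2$. For odd $k$ it gives $\theta_k=1/2$ and $t_k=2+16/\delta^2$. In every case $(t_k-1)\theta_k\,g_k^Ty_{k-1}<0$. By induction, (4) holds and $p_k\ge\|g_k\|^2>0$.

Take $x_0=0$ and $f(x):=h(e^Tx)$, where $h$ is smooth and bounded below, $h'$ is Lipschitz continuous, and $h'=1$ on $[-\gamma,0]$. Then $e^Tx_k=-\alpha_0\in[-\gamma,0]$ for all $k\ge1$. Hence $G_k=e$ for all $k$. □

In (ii), the absolute errors are at most $\delta$ while $\|G_k\|\ge1$. So the limiting factor $\sqrt5$ in Corollary 1(b) cannot be reduced. By (iii) and Theorem 1, for $\kappa>17$ the worst-case tolerance over the weights (4), with $\rho$ small, lies between $1/(4\sqrt{1+\kappa})$ and $4/\sqrt{\kappa-1}$.

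## 5 Conclusions

For bounded weights and scaled trial steps, the convergence theorem of [11] extends to persistent gradient errors satisfying (5) and to unbounded level sets. Its conclusion improves from $\liminf\|\nabla f(x_k)\|=0$ to square summability. For `N3TCG`, and for all weights in $[0,1]$ obeying the sign rule, the supremum of the tolerable relative errors is exactly $1/\sqrt5$. Wider ranges of weights reduce the worst-case tolerance at the rate $\kappa^{-1/2}$.

We have not decided the boundary case $\delta=1/\sqrt5$, found the exact threshold for $\kappa>0$, or determined whether one fixed $\rho$ serves all $\delta<1/\sqrt5$.

## References

[1] Ahookhosh M., Amini K., Peyghami M.R. (2012). "A nonmonotone trust-region line search method for large-scale unconstrained optimization", Applied Mathematical Modelling, 36(1), 478–487.

[2] Berahas A.S., O'Neill M.J., Royer C.W. (2025). "A line search framework with restarting for noisy optimization problems", preprint.

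[3] Carter R.G. (1991). "On the global convergence of trust region algorithms using inexact gradient information", SIAM Journal on Numerical Analysis, 28(1), 251–265.

[4] Chan--Renous-Legoubin R., Royer C.W. (2022). "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression", EURO Journal on Computational Optimization, 10, 100044.

[5] Grippo L., Lampariello F., Lucidi S. (1986). "A nonmonotone line search technique for Newton's method", SIAM Journal on Numerical Analysis, 23, 707–716.

[6] Grippo L., Lucidi S. (1997). "A globally convergent version of the Polak–Ribière conjugate gradient method", Mathematical Programming, 78, 375–391.

[7] Li L., Zhou W. (2014). "On the convergence properties of the modified Polak–Ribière–Polyak method with the standard Armijo line search", ANZIAM Journal, 55, E79–E89.

[8] Liu Y., Storey C. (1991). "Efficient generalized conjugate gradient algorithms, part 1: Theory", Journal of Optimization Theory and Applications, 69(1), 129–137.

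[9] Polyak B.T. (1987). "*Introduction to Optimization*", Optimization Software, New York.

[10] Powell M.J.D. (1984). "Nonconvex minimization calculations and the conjugate gradient method", Lecture Notes in Mathematics, 1066, Springer, Berlin, 122–141.

[11] Rahpeymaii F., Rostami M. (2018). "A new hybrid conjugate gradient method based on eigenvalue analysis for unconstrained optimization problems", Control and Optimization in Applied Mathematics, 3(1), 27–43.

[12] Zhang L., Zhou W., Li D.H. (2006). "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence", IMA Journal of Numerical Analysis, 26(4), 629–640.

[13] Zhou W. "A globally and R-linearly convergent hybrid HS and PRP method and its inexact version with applications", Optimization Online preprint.
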